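# The Price of Ellipsoidal Ambiguity Sets in Distributional Utility Preference Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributional utility preference robust optimization, a random additive utility function with $M$ attributes and $n$ linear pieces per attribute is observed $N$ times, and decisions are evaluated against a confidence region for its mean. We determine how conservative this must be when the region is an ellipsoid intersected with the set of normalized nondecreasing utilities. The ellipsoid may depend arbitrarily on the sample, but not on the feasible set, and the confidence level is fixed. As $d=\min\{n,\sqrt{N/M}\}\to\infty$, the least loss of optimal value that can be guaranteed over all distributions and feasible sets is
$$\Big(\frac1\pi+o(1)\Big)\sqrt{M/N}\,\ln d,$$
uniformly in $M$. A confidence band loses only $O(\sqrt{M/N})$. Adding $o(M)$ further ellipsoids does not change the constant $1/\pi$. Removing the logarithm takes $\Omega(M\ln^2d)$ convex quadratic constraints on the utility increments, and this order suffices for fixed $M$. On equally spaced grids, the formula holds for concave utilities with $n$ replaced by $\ln n$, and for utilities of mean Lipschitz modulus at most $L$ with $n$ replaced by $\min\{n,L\}$.

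## 1 Introduction

A decision maker (DM) whose preferences fluctuate can be described by a random utility function. Hu, Zhang, Xu and Zhang [9] build on this description their distributional utility preference robust optimization (DUPRO) model. They represent an additive piecewise linear utility function by its vector of increments, form a confidence region for the mean of this vector, and maximize the worst mean utility in the region. Whenever the region contains the true mean, the robust optimal value is a lower bound on the true one, for every feasible set. The quality of the bound depends on the shape of the region, as the following example shows.

**Example 1.** A buyer judges a laptop by its battery life. On each occasion she has one of $n$ aspiration levels in mind, and her utility rises from 0 to 1 at that level. Her mean utility is therefore a distribution function. From $N$ observations, the 95% Kolmogorov–Smirnov band has half-width about $1.36/\sqrt N$, whatever $n$ is. Suppose the levels are equally likely and $N$ is large. At the middle level, the usual 95% covariance ellipsoid has half-width about $\frac12(\chi^2_{n-1,0.95}/N)^{1/2}$. This is about $5.6/\sqrt N$ for $n=100$, and it grows like $\sqrt n$. We ask how much of this loss a better ellipsoid can avoid.

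Preference robust models with a deterministic utility function are developed by Armbruster and Delage [1] and Hu and Mehrotra [8]. For random utilities, Hu et al. [9] study a covariance ellipsoid of the kind used by Delage and Ye [4], as well as a bootstrap polytope. Their Proposition 1 concerns a radius at which the ellipsoid covers the mean. Their Theorem 1 states that, for a Lipschitz random utility and a radius tending to zero, accuracy $\epsilon$ is reached with $O(\epsilon^{-2})$ observations and $O(1/\epsilon)$ pieces. These results do not determine the cost of requiring coverage and accuracy together as the grid is refined.

Confidence regions are known to be conservative ambiguity sets. Gupta [6] and Lam [12] obtain smaller sets by giving up coverage, and Schuurmans and Patrinos [17] adapt the set to the objective. We keep coverage and use one set for all decision problems, as is natural when preferences are elicited once and then reused. The closest statistical work is by Choi and Reimherr [3]. They project confidence ellipsoids onto bands, and optimize a proxy for the average squared width over ellipsoids centred at the estimator and aligned with its covariance. Their solution needs the square roots of the eigenvalues to be summable, which just fails for Brownian motion.

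The constant $1/\pi$ comes from matrix analysis. The factorization norm of the $n\times n$ triangular matrix of ones has order $\ln n$ by Kwapień and Pełczyński [11], and equals $\pi^{-1}\ln n+O(1)$; see [2,13,14] and, for refined estimates, [7]. Factorization norms describe the narrowest ellipsoid that contains a given set [14,15], and they govern Gaussian mechanisms in differential privacy [5,15]. Those results do not give a lower bound for confidence regions. A confidence ellipsoid needs to contain only one unknown point, and only with some probability. It can adapt to the data, it is cut by the monotonicity constraints, and DUPRO sees only its lower envelope.

The contributions of this paper are as follows. They concern a fixed confidence level, sets chosen without reference to the feasible set, and large $d=\min\{n,\sqrt{N/M}\}$.

- We construct an ellipsoid whose loss of optimal value is at most $(1/\pi+o(1))\sqrt{M/N}\ln d$. We prove that no data-driven ellipsoid does better in the worst case, even when it is intersected with $o(M)$ others (Theorem 1(i)).
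- For $J\le M\ln^2d$ convex quadratic constraints, we prove a lower bound of order $M\ln d/\sqrt{(M+J)N}$. We match it for $J\le\max\{M,\ln^2d\}$ (Theorem 1(ii)). For $J\le M$, the logarithm is already present at a single decision fixed before sampling (Theorem 1(iii)).
- On equally spaced grids, we find the sharp asymptotics for the concave and Lipschitz models of [9] (Theorem 2). Risk aversion reduces $\ln n$ to $\ln\ln n$.

Section 2 defines the model and the criterion. Section 3 constructs the ambiguity sets, and Section 4 proves the lower bounds. Section 5 treats concave and Lipschitz utilities. Section 6 discusses the scope of the results.

## 2 Random additive utility functions and conservatism

### 2.1 The DUPRO model

Each of $M$ attributes ranges over $[0,1]$, which is divided into $n$ equal *pieces*. The spacing matters only in Section 5. A normalized nondecreasing additive piecewise linear utility function is determined by its increments
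$$v\in\mathcal V:=\Big\{v\in\mathbb R^{Mn}:v\ge0,\ \sum_{m,i}v_{m,i}=1\Big\}$$
through
$$u(x;v)=v^Tf(x),\qquad f_{m,i}(x)=\min\{1,(nx_m-i+1)^+\}.$$
At a grid point, $f(x)$ is the indicator of a union of $M$ prefixes, one in each attribute. Every other $f(x)$ is a convex combination of these indicators. For a vector $h$ and a set $A$ of pieces, we write $h(A)$ for the sum of the entries of $h$ over $A$.

We observe independent vectors $V^1,\dots,V^N$ with an unknown law $P$ on $\mathcal V$ and mean $\mu$. By linearity, an ambiguity set of distributions enters DUPRO only through its set $F\subseteq\mathcal V$ of means. For a compact feasible set $\mathfrak X$, the true and robust optimal values are
$$\vartheta=\max_{x\in\mathfrak X}\mu^Tf(x),\qquad \vartheta_F=\max_{x\in\mathfrak X}\min_{v\in F}v^Tf(x).$$
Define
$$g_F(x;\mu):=\max_{v\in F}(\mu-v)^Tf(x),\qquad G_F(\mu):=\max_{x\in[0,1]^M}g_F(x;\mu).$$
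The last maximum is attained at a grid point. If $\mu\in F$, then $0\le\vartheta-\vartheta_F\le G_F(\mu)$, and the upper bound is attained by a singleton $\mathfrak X$. Thus $G_F(\mu)$ is the largest loss of optimal value over all feasible sets.

A *$J$-quadratic rule* is a measurable, possibly randomized, map from the sample to a set
$$F=\{v\in\mathcal V:q_j(v)\le0,\ j=1,\dots,J\},$$
where the $q_j$ are convex polynomials of degree at most two. The case $J=1$ includes all ellipsoids, degenerate or not, with any centre.

**Definition 1.** Fix $\alpha\in(0,1)$. The *minimax conservatism* $R_J=R_J(N,M,n)$ is the infimum of the numbers $r>0$ for which some $J$-quadratic rule satisfies
$$\mathrm{Prob}\big(\mu\in F,\ G_F(\mu)\le r\big)\ge1-\alpha\quad\text{for every }P.\tag{1}$$
We define $R_J^\circ\le R_J$ in the same way from the weaker requirement
$$\mathrm{Prob}\big(\mu\in F,\ g_F(x;\mu)\le r\big)\ge1-\alpha\quad\text{for every }P\text{ and every }x.\tag{2}$$

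Throughout, $d:=\min\{n,\sqrt{N/M}\}$. The positive constants $c,C,d_0$ depend only on $\alpha$ and may change from line to line. The norm $\|\cdot\|$ is Euclidean.

### 2.2 A benchmark

Let $\bar V$ be the sample mean and $\|h\|_*:=\max_x|h^Tf(x)|$. The following estimate is standard.

**Proposition 1.** *For every $P$ and $\tau\in(0,1)$, with probability at least $1-\tau$,*
$$\|\bar V-\mu\|_*\le4\sqrt{M/N}+\sqrt{\ln(1/\tau)/(2N)}.$$

*Proof.* Given the sample, draw one piece from each probability vector $V^t$. The drawn pieces are independent with law $\mu$, and their empirical distribution has conditional mean $\bar V$. By Jensen's inequality, it suffices to bound the expected deviation of this empirical distribution.

Let $w_m$ be the $\mu$-mass of attribute $m$. By symmetrization and Doob's $L^2$ inequality, the expected maximal deviation over the prefixes of attribute $m$ is at most $4\sqrt{w_m/N}$. Summing over $m$ gives $\mathbb E\|\bar V-\mu\|_*\le4\sqrt{M/N}$. One observation changes $\|\bar V-\mu\|_*$ by at most $1/N$, so McDiarmid's inequality gives the claim. $\square$

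Consequently the band $\{v\in\mathcal V:\|v-\bar V\|_*\le C\sqrt{M/N}\}$ satisfies (1) with $r=O(\sqrt{M/N})$ for every $n$. Any further loss is caused by the shape imposed on $F$.

## 3 Construction of the ambiguity sets

### 3.1 Cells and chains

**Lemma 1.** *Suppose that items of nonnegative weight, with total weight $W$, are arranged in $M$ lists, and let $w>0$. The lists can be cut into at most $M+2W/w$ intervals, each of which is a single item or has weight at most $w$.*

*Proof.* Take such a partition with the fewest intervals. Two adjacent intervals in a list have combined weight above $w$. A list of weight $W'$ therefore has at most $1+2W'/w$ intervals. $\square$

We use the square-root factorization of [2,5]. Let $T_s$ be the $s\times s$ lower triangular Toeplitz matrix whose $j$th subdiagonal equals $4^{-j}\binom{2j}{j}$, $j\ge0$. These numbers are the coefficients of $(1-z)^{-1/2}$, so $T_s^2$ is the triangular matrix of ones. Their squares are at most $1/(\pi j)$ for $j\ge1$. Every row and column of $T_s$ thus has squared norm at most $S(s):=1+(1+\ln s)/\pi$, and
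$$|y_1+\dots+y_j|\le\sqrt{S(s)}\,\|T_sy\|,\qquad\|T_sy\|\le\sqrt{S(s)}\,\|y\|_1.\tag{3}$$

A *chain* is a sequence $\mathcal A=(A_1,\dots,A_s)$ of disjoint sets of pieces, and $h(\mathcal A):=\sum_ih(A_i)$. For a family $\mathcal C$ of disjoint chains, put
$$q_{\mathcal C}(h):=\sum_{(A_1,\dots,A_s)\in\mathcal C}\big\|T_s\,(h(A_1),\dots,h(A_s))^T\big\|^2.$$

**Lemma 2.** *Suppose each chain in $\mathcal C$ has length at most $s$ and $\mu$-mass at most $w$. Let $W$ be their total $\mu$-mass and $S=S(s)$. Then*
$$\mathbb E\,q_{\mathcal C}(\bar V-\mu)\le\frac{SW}N,\qquad \mathrm{Var}\,q_{\mathcal C}(\bar V-\mu)\le\frac{S^2W(2w+4/N)}{N^2}.$$

*Proof.* Write $q_{\mathcal C}(h)=\|Th\|^2$, where $T$ has one block of rows for each chain, and let $Y=T(V-\mu)$. By (3), $\|TV\|^2\le S\sum_{\mathcal A}V(\mathcal A)$. Hence $\mathbb E\|Y\|^2\le SW$ and $\|Y\|^2\le4S$. For a unit vector $y$ with blocks $y_{\mathcal A}$,
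$$(y^TTV)^2\le S\Big(\sum_{\mathcal A}\|y_{\mathcal A}\|V(\mathcal A)\Big)^2\le S\sum_{\mathcal A}\|y_{\mathcal A}\|^2V(\mathcal A).$$
So $\mathrm{Cov}\,Y\preceq Sw\,\mathrm{Id}$. The mean of $q_{\mathcal C}(\bar V-\mu)$ is $\mathbb E\|Y\|^2/N$, and its variance is
$$N^{-3}\,\mathrm{Var}\|Y\|^2+2(N-1)N^{-3}\,\mathrm{tr}\big[(\mathrm{Cov}\,Y)^2\big].$$
Both bounds follow. $\square$

Both constructions below reserve $N_0$ observations as a pilot sample, with mean $\hat V$. In these constructions, $\bar V$ denotes the mean of the other $N_1=N-N_0$ observations.

We first cut the attributes into *cells*. If $d=n$, every piece is a cell. Otherwise we apply Lemma 1 to the pieces, with weights $\hat V$ and $w=1/(Md)$. In both cases there are at most $3Md$ cells. For a grid point $x$, let $\tilde x$ be obtained by rounding each coordinate down to a cell boundary.

By Proposition 1, the *pilot event*
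$$\|\hat V-\mu\|_*\le D:=C\sqrt{M/N_0}$$
has probability at least $1-\alpha/4$. On this event, $\mu(A)\le\hat V(A)+2D$ for every interval $A$ in an attribute. The vector $f(x)-f(\tilde x)$ is nonnegative and is supported on at most $M$ cells, each with more than one piece. Its $\hat V$-mass is zero if $d=n$, and at most $1/d=\sqrt{M/N}$ otherwise. Therefore, on the pilot event,
$$(\mu-v)^Tf(x)\le(\mu-v)^Tf(\tilde x)+\sqrt{M/N}+2D\quad\text{for all }v\in\mathcal V.\tag{4}$$

### 3.2 One ellipsoid

**Proposition 2.** *For $d\ge d_0$,*
$$R_1\le\sqrt{M/N}\,\big(\pi^{-1}\ln d+C(\ln d)^{3/5}\big).$$

*Proof.* Let $\eta=(\ln d)^{-2/5}$ and $N_0=\lceil\eta N\rceil$. Then $D\le C/(d\sqrt\eta)\le\eta^2$.

Give each cell $A$ the weight $\eta^{-2}\hat V(A)+1/d$ and apply Lemma 1 with $w=1$. This gives at most $7M+2\eta^{-2}\le9M\eta^{-2}$ chains of consecutive cells, which we call *runs*. Let $\mathcal C$ be the family of runs with more than one cell. Each of these has at most $d$ cells and, on the pilot event, $\mu$-mass at most $3\eta^2$.

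Let $q_{\rm tot}(h)=\sum_{\mathcal A}h(\mathcal A)^2$, where the sum is over all runs. Condition on a pilot sample in the pilot event. We have $\mathbb E\,q_{\rm tot}(\bar V-\mu)\le1/N_1$. Markov's inequality, Lemma 2 with Chebyshev's inequality, and Proposition 1 show that, with probability at least $1-3\alpha/4$,
$$q_{\rm tot}(\bar V-\mu)\le\rho_1^2:=\frac CN,\qquad q_{\mathcal C}(\bar V-\mu)\le\rho_2^2:=\frac{(1+C\eta)S(d)}N,\qquad\|\bar V-\mu\|_*\le C\sqrt{\frac MN}.$$
In that case $\mu$ belongs to
$$F:=\{v\in\mathcal V:\tilde q(v-\bar V)\le1\},\qquad\tilde q:=\eta\,\frac{q_{\rm tot}}{\rho_1^2}+(1-\eta)\frac{q_{\mathcal C}}{\rho_2^2}.\tag{5}$$

The support of $f(\tilde x)$ consists of whole runs and at most $M$ initial segments of distinct runs in $\mathcal C$. Let $v\in F$ and $h=\bar V-v$. By (3) and the Cauchy–Schwarz inequality,
$$h^Tf(\tilde x)\le\sqrt{9M\eta^{-2}q_{\rm tot}(h)}+\sqrt{MS(d)q_{\mathcal C}(h)}\le\sqrt{M/N}\,\big(C\eta^{-3/2}+(1+C\eta)S(d)\big).$$
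Add $\|\bar V-\mu\|_*$ and use (4), where $D\le C\eta^{-1/2}\sqrt{M/N}$. $\square$

The conclusion is unchanged if the right-hand side 1 in (5) is replaced by $1/(1-\eta)$. We use this in Section 5. The runs make $q_{\mathcal C}$ concentrate even when $\mu$ has large entries, which is why the leading constant does not depend on $\alpha$.

### 3.3 Several ellipsoids

**Proposition 3.** *For $d\ge d_0$ and $1\le J\le\max\{M,\ln^2d\}$,*
$$R_J\le\frac{CM\ln d}{\sqrt{(M+J)N}}.$$

*Proof.* For $J\le63M$, use $R_J\le R_1$ and Proposition 2. Otherwise let $b=\lfloor J/63\rfloor$, so that $M\le b\le\ln^2d$. Take $N_0=\lceil N/2\rceil$. Then $D\le C/d\le b^{-2}$.

We apply Lemma 1 twice with $w=1$. First, cut the cells into runs, using weights $b^2\hat V(A)+1/d$. There are at most $9b^2$ runs. Second, cut the runs into *groups*, using weights $b\hat V(\mathcal A)+1/b$. There are at most $21b$ groups. On the pilot event, a run with several cells has at most $d$ cells and $\mu$-mass at most $3/b^2$. A group with several runs has at most $b$ runs and $\mu$-mass at most $3/b$.

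For each group $\gamma$ we define three objects.

- The form $q_\gamma$ is $q_{\mathcal C}$ for the family of runs in $\gamma$ that have several cells. This family has total $\mu$-mass at most $3/b$.
- The form $q'_\gamma$ is that of the single chain whose members are the runs of $\gamma$. If $\gamma$ has only one run, we set $q'_\gamma=0$.
- The set $A_\gamma$ is the prefix of the attribute that ends with $\gamma$.

Condition on a pilot sample in the pilot event, and let $h=\mu-\bar V$. By Lemma 2,
$$\mathbb Eq_\gamma(h)\le\frac{CS(d)}{bN},\qquad\sum_\gamma\mathrm{Var}\,q_\gamma(h)\le\frac{CS(d)^2}{b^2N^2},$$
$$\mathbb Eq'_\gamma(h)\le\frac{CS(b)}{bN},\qquad\sum_\gamma\mathrm{Var}\,q'_\gamma(h)\le\frac{CS(b)^2}{bN^2}.$$
Use Chebyshev's inequality and a union bound. Also apply Proposition 1 with all attributes concatenated into one. With probability at least $1-\alpha/2$, every $\gamma$ then satisfies
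$$q_\gamma(h)\le\frac{CS(d)}{bN},\qquad q'_\gamma(h)\le\frac{CS(b)}{\sqrt b\,N},\qquad h(A_\gamma)^2\le\frac CN.\tag{6}$$

Let $F$ consist of the $v\in\mathcal V$ for which $h=v-\bar V$ satisfies (6). This uses at most $63b\le J$ constraints. A prefix ending at a cell boundary is the disjoint union of a set $A_\gamma$, a proper initial segment of the runs of a group, and a proper initial segment of the cells of a run. Any of the three may be absent. By (3), every $v\in F$ satisfies
$$|(v-\bar V)^Tf(\tilde x)|\le\frac{CM}{\sqrt N}\Big(1+\frac{S(b)}{b^{1/4}}+\frac{S(d)}{\sqrt b}\Big)\le\frac{CM\ln d}{\sqrt{bN}}.$$
Apply this to $v$ and to $\mu$, and use (4). $\square$

## 4 Lower bounds on conservatism

The average of a quadratic function depends only on the first two moments of the distribution. A confidence region must contain a fixed share of a posterior distribution. We replace that share by a distribution with no larger covariance whose typical member has a deep, narrow dip in utility. A small number of quadratic constraints cannot exclude all these dips.

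### 4.1 Widths of intersections of ellipsoids

Let $k\ge4$ be a power of two and $[k]=\{1,\dots,k\}$. Let $a_j\in\mathbb R^k$ be the indicator of $\{1,\dots,j\}$. For $x\in[k]^M$, put $a(x)=(a_{x_1},\dots,a_{x_M})$. Define $\psi(s)=1-\sqrt{1-s}$ on $[0,1]$.

The next lemma constructs the dips. Its kernel is a periodic version of the Hilbert matrix example for the Rademacher–Menshov inequality [10], and similar cosecant sums occur in [7,13]. The additional point is that the locations of the dips may be confined to an exponentially small set.

**Lemma 3.** *Let $X$ be uniform on a subset of $[k]^M$ of cardinality $\theta k^M>0$. Let $H\subseteq\mathbb R^{Mk}$ be a subspace of codimension $\ell$. There is a random vector $Z\in H$ with $\mathbb EZZ^T\preceq\mathrm{Id}$ and*
$$\mathbb E\,a(X)^TZ\ge M\sqrt k\,\Big[\frac{\psi(\theta^{1/M})}\pi\ln\frac k2-\log_2\Big(1+\frac\ell M\Big)-4\Big].$$

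*Proof.* Define the $k$-periodic function $\kappa$ and the vectors $\varphi_1,\dots,\varphi_k\in\mathbb R^k$ by
$$\kappa(j)=\frac1k\sum_{i=1}^{k-1}\frac{\cos(2\pi ij/k)}{2\sin(\pi i/k)},\qquad\varphi_j(i)=\kappa(i-j)-\kappa(i-j-1).$$
The circulant matrix with columns $\varphi_j$ has one zero eigenvalue, and its other eigenvalues have modulus one. Hence $\sum_j\varphi_j\varphi_j^T\preceq\mathrm{Id}$. Telescoping gives $a_i^T\varphi_j=\kappa(i-j)-\kappa(-j)$. From $2y/\pi\le\sin y\le y$ on $[0,\pi/2]$ and Parseval's identity,
$$\kappa(0)\ge\frac1\pi\ln\frac k2,\qquad\Big(\frac1k\sum_{j=1}^k|\kappa(j)|\Big)^2\le\frac1{k^2}\sum_{i=1}^{k-1}\frac1{4\sin^2(\pi i/k)}\le1.$$

Let $p_m$ be the conditional law of $X_m$ given $X_1,\dots,X_{m-1}$. Put $o_m(j)=\min\{p_m(j),1/k\}$ and
$$Y_m=\sqrt k\,\Big(\frac{o_m(X_m)}{p_m(X_m)}\varphi_{X_m}-\sum_jo_m(j)\varphi_j\Big).$$
The $Y_m$ are martingale differences. Since $o_m^2/p_m\le1/k$ on the support of $p_m$, their conditional covariances are at most $\mathrm{Id}$. Thus $Y=(Y_1,\dots,Y_M)$ satisfies $\mathbb EYY^T\preceq\mathrm{Id}$. In the conditional mean of $a_{X_m}^TY_m$ the terms $\kappa(-j)$ cancel, leaving
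$$\begin{aligned}k^{-1/2}\,\mathbb E[a_{X_m}^TY_m\mid X_1,\dots,X_{m-1}]&=\kappa(0)\sum_jo_m(j)-\sum_{i,j}p_m(i)o_m(j)\kappa(i-j)\\&\ge\kappa(0)(1-\mathrm{TV}_m)-1.\end{aligned}$$
Here $\mathrm{TV}_m$ is the total variation distance of $p_m$ from the uniform law.

Let $\mathrm{KL}_m$ be the relative entropy of $p_m$ with respect to the uniform law. The chain rule gives $\sum_m\mathbb E\,\mathrm{KL}_m=\ln(1/\theta)$. The Bretagnolle–Huber inequality [18, Section 2.4] states that $\mathrm{TV}_m\le(1-e^{-\mathrm{KL}_m})^{1/2}$. The right side is concave in $\mathrm{KL}_m$, so Jensen's inequality yields
$$\mathbb E\,a(X)^TY\ge M\sqrt k\,\big[\psi(\theta^{1/M})\kappa(0)-1\big].\tag{7}$$

Let $Z$ be the orthogonal projection of $Y$ onto $H$, and let $Y'=Y-Z$. Both have second moment matrix at most $\mathrm{Id}$, and $\mathbb E\|Y'\|^2\le\ell$. We bound $\mathbb E\,a(X)^TY'$ by the dyadic argument of Rademacher and Menshov.

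Put $s=\min\{\log_2k,\lceil\log_2(1+\ell/M)\rceil\}$. A prefix consists of at most one dyadic interval of each length $k,k/2,\dots,k2^{-s}$, and a remainder of fewer than $k2^{-s}$ elements. For one attribute and one length, the dyadic intervals $A$ satisfy $\sum_A\mathbb E\,Y'(A)^2\le k$, so $\mathbb E\max_A|Y'(A)|\le\sqrt k$. The remainders are empty if $s=\log_2k$. Otherwise, by the Cauchy–Schwarz inequality, they contribute at most $\sqrt{Mk2^{-s}\ell}\le M\sqrt k$ in total. Hence
$$\mathbb E\,a(X)^TY'\le M\sqrt k\,(s+2).$$
Subtracting this from (7) proves the lemma. $\square$

Each direction may be controlled by a different combination of the ellipsoids. The next lemma uses the fact that many directions must share almost the same combination.

**Lemma 4.** *Let $Q_1,\dots,Q_K$ be positive semidefinite matrices of trace at most one. Let $H$ have codimension $\ell$, and let $\rho>0$. Suppose that a fraction at least $\theta>0$ of the points $x\in[k]^M$ satisfy*
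$$a(x)^Tz\le\rho\quad\text{whenever }z\in H\text{ and }\max_jz^TQ_jz\le1.$$
*Then, for every integer $t\ge1$,*
$$\rho\sqrt{1+1/t}\ge M\sqrt k\,\Big[\frac{\psi\big(\theta^{1/M}(17t)^{-(K-1)/M}\big)}\pi\ln\frac k2-\log_2\Big(1+\frac\ell M\Big)-4\Big].$$

*Proof.* Fix such an $x$. The inequalities $z^TQ_jz<1$, $j\le K$, have no common solution in the affine set $\{z\in H:a(x)^Tz=\rho\}$, because a solution could be scaled up. By the convex theorem of the alternative [16, Theorem 21.1], some probability vector $\lambda$ satisfies $\sum_j\lambda_jz^TQ_jz\ge1$ on that set. If the set is empty, then $a(x)\perp H$ and we take any $\lambda$.

Choose integers $n_j\ge Kt\lambda_j$ with sum $K(t+1)$, and let $Q=\sum_jn_jQ_j/(Kt)$. Then $\mathrm{tr}\,Q\le1+1/t$, and by homogeneity
$$a(x)^Tz\le\rho\,(z^TQz)^{1/2}\quad\text{for all }z\in H.\tag{8}$$
The number of possible vectors $(n_j)$ is $\binom{K(t+2)-1}{K-1}\le(17t)^{K-1}$. So a single $Q$ satisfies (8) for a fraction at least $\theta(17t)^{-(K-1)}$ of all points. Apply Lemma 3 to these points. By (8), $\mathbb E\,a(X)^TZ\le\rho\sqrt{\mathrm{tr}\,Q}$. $\square$

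### 4.2 From coverage to width

We next show that conditioning a Dirichlet law on an event of fixed probability can shrink its covariance in only a few directions. We use the following consequence of the Cauchy–Schwarz inequality, valid for any random variable $Y$ and event $E$:
$$|\mathbb E[Y\mid E]-\mathbb EY|\le\sqrt{\mathrm{Var}\,Y/\mathrm{Prob}(E)}.\tag{9}$$

**Lemma 5.** *Let $\beta,\delta\in(0,1)$ and $\nu>0$. Let $\mu$ be Dirichlet with parameters $\omega_i\ge4/\beta$, all but at most $M$ of which are at least $\nu$. Put $\omega_0=\sum_i\omega_i$. Let $E$ be an event determined by $\mu$ with probability at least $\beta$, and let $\bar\mu$ and $\Gamma$ be the mean and covariance of $\mu$ given $E$.*

*Then $\bar\mu_i\ge\omega_i/(2\omega_0)$ for all $i$. Moreover, there is a subspace $H_0$ of zero-sum vectors, of codimension at most $M+1+16/(\beta\delta^2)$ in the ambient space, whose orthogonal projection $\Pi_0$ satisfies*
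$$\Gamma\succeq\sigma^2\Pi_0,\qquad\sigma^2:=\frac{(1-\delta)\nu}{\omega_0(\omega_0+1)}.$$

*Proof.* The first claim follows from (9) and $\mathrm{Var}\,\mu_i\le\omega_i/\omega_0^2$.

Write $\mu=\zeta/\zeta_0$, where the $\zeta_i$ are independent $\mathrm{Gamma}(\omega_i,1)$ variables and their sum $\zeta_0$ is independent of $\mu$. The variables $\xi_i=(\zeta_i-\omega_i)/\sqrt{\omega_i}$ are independent and standardized, with $\mathbb E\xi_i^4=3+6/\omega_i\le9$. For an orthogonal projection $\Pi$ of rank $s$, the variable $\|\Pi\xi\|^2$ therefore has mean $s$ and variance at most $8s$. Applying (9) to this variable and to linear functions of $\xi$ gives
$$\mathrm{tr}\big(\Pi\,\mathrm{Cov}(\xi\mid E)\big)\ge s-\sqrt{8s/\beta}-1/\beta.$$
The right side exceeds $(1-\delta)s$ when $s>16/(\beta\delta^2)$. So at most $16/(\beta\delta^2)$ eigenvalues of $\mathrm{Cov}(\xi\mid E)$ lie below $1-\delta$.

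Consider the vectors $y$ such that $(\sqrt{\omega_i}\,y_i)_i$ lies in the span of the other eigenvectors, $y_i=0$ whenever $\omega_i<\nu$, and $y^T\bar\mu=0$. They form a subspace of codimension at most $M+1+16/(\beta\delta^2)$. On this subspace,
$$\omega_0(\omega_0+1)\,y^T\Gamma y=\mathrm{Var}(y^T\zeta\mid E)\ge(1-\delta)\nu\|y\|^2.$$
By the Courant–Fischer theorem, the eigenvectors of $\Gamma$ with eigenvalue at least $\sigma^2$ span a subspace $H_0$ of no larger codimension. Since $\Gamma$ annihilates the all-ones vector, the vectors in $H_0$ have sum zero. $\square$

**Proposition 4.** *Let $d\ge d_0$ and $1\le J\le M\ln^2d$. For positive integers $b$ and $t$, put $K=\max\{\lceil J/b\rceil,\lceil M/\ln d\rceil\}$ and*
$$\Lambda(\theta)=\sqrt{\frac M{b(1+1/t)N}}\,\Big[\frac{\psi\big(\theta^{1/M}(17t)^{-(K-1)/M}\big)}\pi\ln d-C\ln\ln d\Big].$$
*Then $R_J\ge\Lambda(1)$ and $R_J^\circ\ge\Lambda\big((1-\alpha)/4\big)-C/\sqrt N$.*

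*Proof.* Let $\beta=(1-\alpha)/2$ and $\delta=1/\ln d$. Let $k$ be the largest power of two not exceeding $\delta^2d$, and put $\nu=N/(Mk)$. Then $\nu\ge d^2/k\ge k/\delta^4$. We use only the first $k$ pieces of each attribute, and work in $\mathbb R^{Mk}$ with the other coordinates set to zero. For $x\in[k]^M$, we have $f(x/n)=a(x)$.

*Step 1: the prior.* Draw $\mu$ from the Dirichlet law with all $Mk$ parameters equal to $\delta\nu$. Given $\mu$, let $V$ be the $i$th unit vector with probability $\mu_i$. Let $N_i$ count the occurrences of this vector in the sample. The posterior is Dirichlet with $\omega_i=\delta\nu+N_i\ge4/\beta$ and $\omega_0=(1+\delta)N$.

Each $N_i$ is beta-binomial, with mean $\nu$ and variance at most $2\nu/\delta$. Hence
$$\mathrm{Prob}(\omega_i<\nu)\le\frac2{\delta^3\nu}\le\frac{2\delta}k.$$
Call the sample *regular* if at most $M$ indices have $\omega_i<\nu$. By Markov's inequality, it is irregular with probability at most $2\delta\le\beta$.

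*Step 2: fixing the sample.* Suppose a rule satisfies (1). Average (1) over the prior. There is then a regular sample, together with a value of the rule's random seed, for which $E=\{\mu\in F,\ G_F(\mu)\le r\}$ has posterior probability at least $\beta$. Fix them, so that $F$ is fixed, and apply Lemma 5 to the posterior. Since $g_F$ is affine in $\mu$,
$$g_F(x/n;\bar\mu)\le r'\quad\text{for a fraction at least }\theta\text{ of }x\in[k]^M,\tag{10}$$
with $r'=r$ and $\theta=1$.

Suppose instead that the rule satisfies (2), and let $E_x=\{\mu\in F,\ g_F(x/n;\mu)\le r\}$. We can fix a regular sample and a seed for which the posterior probability of $E_x$, averaged over $x$, is at least $\beta$. Then $E=\{\mu\in F\}$ has posterior probability at least $\beta$, and we apply Lemma 5 to it. For a fraction at least $\beta/2$ of the points $x$, the event $E_x$ has posterior probability at least $\beta/2$. The posterior variance of $\mu^Ta(x)$ is at most $1/N$. Applying (9) to $E$ and to $E_x$ gives (10) with $r'=r+C/\sqrt N$ and $\theta=\beta/2$.

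*Step 3: centring the constraints.* Expand
$$q_j(\bar\mu+h)=-s_j+y_j^Th+h^TB_jh,\qquad B_j\succeq0.$$
Let $H=\{z\in H_0:y_j^Tz=0\text{ for all }j\}$, with orthogonal projection $\Pi$. Its codimension $\ell$ is at most $CM\ln^2d$. On $E$ we have $q_j(\mu)\le0$. Averaging over $E$ gives
$$s_j\ge\mathrm{tr}(B_j\Gamma)\ge\sigma^2\,\mathrm{tr}(\Pi B_j\Pi).$$
Put $U_j=\sigma^2\Pi B_j\Pi/s_j$. If $s_j=0$, then $\Pi B_j\Pi=0$ and we put $U_j=0$. In both cases $\mathrm{tr}\,U_j\le1$, and $q_j(\bar\mu-\sigma z)\le0$ whenever $z\in H$ and $z^TU_jz\le1$.

*Step 4: staying in the simplex.* Lemma 5 gives $\bar\mu_i/\sigma\ge\delta\sqrt\nu/2\ge\sqrt k/(2\delta)$. Divide the attributes into $\lceil\delta M\rceil$ classes, each of size at most $2/\delta$. Let $U'_i$ be $4\delta^2/k$ times the coordinate projection onto class $i$. Then $\mathrm{tr}\,U'_i\le8\delta$. If $z\in H$ and $z^TU'_iz\le1$ for all $i$, then $z$ has sum zero and $\|z\|_\infty\le\sqrt k/(2\delta)$. Hence $\bar\mu-\sigma z\in\mathcal V$.

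*Step 5: conclusion.* Distribute the matrices among $K$ bundles, each holding at most $b$ of the $U_j$ and at most one of the $U'_i$. Let $Q_1,\dots,Q_K$ be the sums over the bundles, divided by $b+8\delta$. They have trace at most one. If $z\in H$ and $\max_iz^TQ_iz\le1$, Steps 3 and 4 show that $\bar\mu-\sigma z/\sqrt{b+8\delta}\in F$.

By (10), Lemma 4 applies with $\rho=r'\sqrt{b+8\delta}/\sigma$. Finally,
$$\sigma M\sqrt k\ge(1-C\delta)\sqrt{M/N},\qquad\ln\frac k2\ge\ln d-C\ln\ln d,\qquad\log_2\Big(1+\frac\ell M\Big)\le C\ln\ln d.$$
Since $\delta\ln d=1$, these estimates give $r'\ge\Lambda(\theta)$. $\square$

### 4.3 The minimax conservatism

**Theorem 1.** *Fix $\alpha\in(0,1)$ and let $d=\min\{n,\sqrt{N/M}\}$.*

*(i) If $d\to\infty$ and $(J-1)/M\to0$, then*
$$R_J=\Big(\frac1\pi+o(1)\Big)\sqrt{\frac MN}\,\ln d.$$
*In particular, this holds for $J=1$, uniformly in $M$.*

*(ii) If $d\ge d_0$ and $1\le J\le M\ln^2d$, then*
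$$R_J\ge\frac{cM\ln d}{\sqrt{(M+J)N}}.$$
*The reverse inequality holds, with $C$ in place of $c$, if $J\le\max\{M,\ln^2d\}$.*

*(iii) If $d\ge d_0$ and $1\le J\le M$, then $R_J^\circ\ge c\sqrt{M/N}\ln d$.*

*Proof.* The upper bounds follow from Propositions 2 and 3 and $R_J\le R_1$. The lower bounds follow from Proposition 4.

Part (i). Take $b=1$. Then $(K-1)/M\le\max\{(J-1)/M,1/\ln d\}\to0$. For fixed $t$, the value of $\psi$ in $\Lambda(1)$ tends to one. Now let $t\to\infty$.

Part (ii). Take $b=\lceil J/M\rceil\le1+J/M$ and $t=1$. Then $K\le M$, so the value of $\psi$ is at least $\psi(1/17)$.

Part (iii). Take $b=t=1$. The value of $\psi$ is at least $\psi((1-\alpha)/68)$. $\square$

Part (i) determines the sample size. As $\min\{n,1/\epsilon\}\to\infty$, the least $N$ with $R_1\le\epsilon$ is
$$\Big(\frac1{\pi^2}+o(1)\Big)\frac M{\epsilon^2}\,\ln^2\min\{n,1/\epsilon\}.$$
Indeed, $R_1$ is nonincreasing in $N$, and $\ln d\sim\ln\min\{n,1/\epsilon\}$ for $N$ of this order. The band needs only $O(M/\epsilon^2)$ observations.

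By part (ii), a rule with conservatism $O(\sqrt{M/N})$ needs $J=\Omega(M\ln^2d)$ constraints. For fixed $M$, the choice $J=\lfloor\ln^2d\rfloor$ gives conservatism $O(N^{-1/2})$.

## 5 Concave and Lipschitz random utility functions

The observations in Section 4 rise from 0 to 1 within one piece. We now consider the two regularity assumptions of [9], both of which limit such behaviour. Let
$$\mathcal V_c=\{v\in\mathcal V:v_{m,1}\ge\dots\ge v_{m,n}\text{ for all }m\},\qquad\mathrm{Lip}(v)=n\sum_m\max_iv_{m,i}.$$
Define $R^{\rm c}$ like $R_1$, but with $P$ supported on $\mathcal V_c$ and with $F$ intersected with $\mathcal V_c$. Define $R^{\rm Lip}$ like $R_1$, but with $P$ restricted by $\mathbb E\,\mathrm{Lip}(V)\le L$ and with $F$ intersected with $\{v:\mathrm{Lip}(v)\le L\}$. By convexity, $\mu$ satisfies the added constraint in both cases.

**Theorem 2.** *Fix $\alpha\in(0,1)$ and let the grid be equally spaced. Put $d_c=\min\{\ln n,\sqrt{N/M}\}$ and $d_L=\min\{L,n,\sqrt{N/M}\}$. As $d_c\to\infty$ and $d_L\to\infty$ respectively,*
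$$R^{\rm c}=\Big(\frac1\pi+o(1)\Big)\sqrt{\frac MN}\,\ln d_c,\qquad R^{\rm Lip}=\Big(\frac1\pi+o(1)\Big)\sqrt{\frac MN}\,\ln d_L.$$

*Proof. Upper bounds.* We divide each attribute into $k$ blocks of consecutive pieces. Let $l_i$ be the length of the block containing piece $i$, and put $q_0(h)=\sum_{m,i}l_ih_{m,i}^2$.

In the concave case, take the blocks $\{2^s,\dots,2^{s+1}-1\}\cap[n]$. Then $k=\lfloor\log_2n\rfloor+1$ and $l_iV_{m,i}\le iV_{m,i}\le1$. In the Lipschitz case, take blocks of length $\lceil n/L\rceil$, the last possibly shorter. Then $k$ has order $\min\{n,L\}$, and either all $l_i=1$ or all $l_i\le2n/L$. In both cases $\mathbb E\,q_0(V)\le2$.

Apply the construction of Proposition 2 to the block totals, with $\alpha/2$ in place of $\alpha$ and $d'=\min\{k,\sqrt{N/M}\}$ in place of $d$. This gives $\eta$, $\bar V$, $N_1$ and $\tilde q$. Put $\rho_0^2=4/(\alpha N_1)$. By Markov's inequality, $q_0(\mu-\bar V)\le\rho_0^2$ with probability at least $1-\alpha/2$. Define $F$ by the single constraint
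$$(1-\eta)\,\tilde q(v-\bar V)+\eta\,q_0(v-\bar V)/\rho_0^2\le1,$$
where $\tilde q$ acts on block totals.

With probability at least $1-\alpha$, both the Markov bound and the events in the proof of Proposition 2 hold. Then $\mu\in F$. By the remark after Proposition 2, its bound holds at all block boundaries. Rounding a grid point down to block boundaries changes $(\mu-v)^Tf(x)$ by at most
$$\sqrt{Mq_0(\mu-v)}\le\sqrt M\rho_0(1+\eta^{-1/2})=o\big(\sqrt{M/N}\ln d'\big).$$
Since $\ln d'$ is asymptotic to $\ln d_c$ or $\ln d_L$ respectively, the upper bounds follow.

*Lower bounds.* We embed the unrestricted model with $k$ pieces per attribute by a linear map $\Phi$. Given a rule for the restricted model, apply it to $\Phi V^1,\dots,\Phi V^N$, and let $F'$ be the preimage of its output $F$ in the smaller simplex. Provided $\Phi$ maps that simplex into the restricted class, this is a 1-quadratic rule. Moreover, $\mu\in F'$ if and only if $\Phi\mu\in F$.

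In the Lipschitz case, take $k=\lfloor\min\{n,L\}/2\rfloor$. Let $\Phi$ spread each increment evenly over $\lfloor n/k\rfloor$ consecutive pieces, preserving order. Then $\mathrm{Lip}(\Phi v)\le2k\le L$ and $G_{F'}(\mu)\le G_F(\Phi\mu)$. Hence $R^{\rm Lip}\ge R_1(N,M,k)$.

In the concave case, let $k$ be the largest integer with $k^{2k}\le n$, so that $\ln k\sim\ln\ln n$. Starting at zero, take consecutive blocks of lengths $1,k^2,\dots,k^{2(k-1)}$. Write $v_{m,\bullet}=\sum_iv_{m,i}$. Let $\Phi v$ spread the mass
$$(1-1/k)\,v_{m,i}+k^{-2}v_{m,\bullet}$$
evenly over block $i$ of attribute $m$, and vanish after the last block. These masses lie between $k^{-2}v_{m,\bullet}$ and $v_{m,\bullet}$, and they sum to $v_{m,\bullet}$. Hence $\Phi v\in\mathcal V_c$.

Let $v\in F'$ and $h=\mu-v$. Let $j\in\{0,\dots,k\}^M$ maximize $h^Ta(j)$, where $a_0=0$, and call the maximum $G'$. Since $h$ has sum zero,
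$$\sum_m(h_{m,\bullet})^-=\sum_m(h_{m,\bullet})^+\le G'.$$
At the point $x$ whose $m$th coordinate is the end of block $j_m$,
$$(\Phi h)^Tf(x)=\Big(1-\frac1k\Big)G'+\frac1k\sum_m\frac{j_m}k\,h_{m,\bullet}\ge\Big(1-\frac2k\Big)G'.$$
Hence $R^{\rm c}\ge(1-2/k)R_1(N,M,k)$. Theorem 1(i) completes both cases. $\square$

Theorem 2 shows how far the ellipsoidal guarantees of [9] can be improved. For a fixed Lipschitz bound, $O(\epsilon^{-2})$ observations are compatible with coverage, provided the ellipsoid is suitably shaped. On fine grids and for small $\epsilon$, the best constant in front of $\epsilon^{-2}$ grows like $\pi^{-2}M\ln^2L$ as $L\to\infty$. Concavity lowers the dependence on the grid to $\ln\ln n$, but does not remove it.

## 6 Conclusions

We have determined the asymptotic minimax conservatism of ellipsoidal confidence regions in DUPRO. A well-chosen ellipsoid replaces the factor $\sqrt n$ of Example 1 by $\pi^{-1}\ln d$, and no ellipsoid improves on this in the worst case.

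The lower bounds concern the robust optimal value, rather than the regret of the robust decision. They require coverage of the mean and a set chosen independently of the feasible set. They also count constraints in the variables $v$ alone. Auxiliary variables make a difference, since the band of Section 2.2 has a linear description with $2M$ of them and $O(Mn)$ constraints.

Two questions remain open here. We have not determined the order of $R_J$ when $M$ grows and $J\gg\max\{M,\ln^2d\}$. Our bounds also do not apply to bootstrap polytopes with more than $M\ln^2d$ facets.
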